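\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\def\cP{\mathcal{P}}
\def\cU{\mathcal{U}}
\def\cI{\mathcal{I}}
\def\cN{\mathcal{N}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\centering {\large {\bf Efficient Inference for the Youden Index and the Optimal Cutoff Point Below a Detection Limit under Density Ratio Models with Covariates}} \par}

\bigskip
\hrule
{\small
\begin{quotation}
\noindent
A lower limit of detection hides part of the distribution of a biomarker, and the optimal cutoff point may lie in the hidden part. We study a density ratio model with a scalar basis function, in which disease status and covariates tilt an unspecified baseline through a linear index. If the index varies over an interval, however short, the whole distribution below the limit is identified. We obtain exact efficiency bounds when the support of the index is a bounded interval, under regularity conditions on observable quantities only. The covariate-specific cutoff point has an asymptotically normal, locally asymptotically minimax estimator. Its standard error lies between the orders $(\log n/n)^{1/2}$ and $(\log^3n/n)^{1/2}$, on either side of the limit and even as the Youden index tends to zero. For the Youden index we construct a confidence interval that is asymptotically valid whatever the shape of the hidden part. Suppose the cutoff $c$ lies below the limit $r$ and the biomarker has a positive continuous density $f$ near $c$. Then the length of the interval is asymptotically at most $\pi^3\beta f(c)(r-c)/(2B\log n)$, where $\beta>0$ is the disease effect and $B$ is the range of the index. The constant is optimal in a local minimax sense. Without a covariate, the Youden index is not identified when $c<r$, and the cutoff point has no uniformly consistent estimator.
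\end{quotation}
}
\hrule
\bigskip

\section{INTRODUCTION}

A continuous biomarker becomes a diagnostic test once a cutoff point is chosen, and the receiver operating characteristic (ROC) curve records the accuracy of every such choice. The Youden index $J$ (Youden, 1950) is the largest attainable value of sensitivity plus specificity minus one. The point $c$ that attains it is the optimal cutoff point. Nonparametric estimators of $c$ converge more slowly than $n^{-1/2}$ (Hsieh and Turnbull, 1996), so it is useful to model the relation between the healthy and diseased populations.

Many assays have a lower limit of detection (LLOD) $r$: a value below $r$ is reported only as a nondetect. Parametric methods extrapolate an assumed density below the limit (Ruopp et al., 2008). Yuan, Li and Wu (2020) instead used the density ratio model (DRM) of Anderson (1979) and Qin and Zhang (1997), which leaves the baseline distribution unspecified. Building on Cai and Chen (2018), they proved root-$n$ asymptotic normality for estimators of $(J,c)$. Their theory concerns fixed distributions with $c>r$. Later DRM work treats sensitivity and specificity at $c$ (Liu et al., 2026) and imperfect reference standards (Chang et al., 2026).

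Two difficulties remain. First, the cutoff point may lie below the limit. Second, the limit does harm even when $c$ lies far above it. In the gamma simulations of Yuan et al.\ (2020), with 50 subjects per group and $J=0.2$, censoring 30\% of the healthy population raises the mean squared error of their estimator of $c$ from $0.12$ to $1.67$. At $J=0.8$ it has almost no effect. They also report coverage problems for their interval under a LLOD. Both difficulties raise the same question: how much does a DRM reveal about the values that the assay cannot measure?

We answer this question for the regression form of the DRM (Rathouz and Gao, 2009; Luo and Tsai, 2012). Let $X$ be the biomarker after a known increasing transformation, such as the logarithm, which serves as the scalar basis function. Let $D\in\{0,1\}$ be the disease status and $Z$ a vector of fully observed covariates, such as age or another marker. Given $(D,Z)$, the distribution of $X$ is $F_T$, where
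\begin{equation}\label{drm}
dF_t(x)=\exp\{tx-\psi(t)\}\,dF(x),\qquad T=\beta D+\gamma^\top Z .
\end{equation}
The baseline measure $F$ is unspecified, and $\beta\ge0$. Without covariates, \eqref{drm} is the two-sample DRM with one basis function. At a covariate value $z$, the two groups have indices $t_0=\gamma^\top z$ and $t_1=t_0+\beta$, so that
\begin{equation}\label{Jc}
c=\frac{\psi(t_1)-\psi(t_0)}{\beta},\qquad J=F_{t_0}(c)-F_{t_1}(c).
\end{equation}
At $\beta=0$ we define $c$ by continuity as $\psi'(t_0)$, the mean of $F_{t_0}$. The cutoff point of a weak marker is thus close to a mean, which depends on the nondetects.

Covariates are known to help in other censored models. In location models they shift different parts of the error distribution into view, but an unbounded tail is recovered only if the regression function is unbounded (Lewbel and Linton, 2002; Ding and Nan, 2015). Transformation models accommodate both covariates and a LLOD (Sewak and Hothorn, 2022), but an unspecified transformation is not identified below the limit. We know of no efficiency theory for the region below the limit under a DRM.

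This paper makes three contributions, the last two under the conditions listed in the Appendix. First, any interval of index values identifies $F$ completely. Second, we find the exact local minimax bound for $c$ and for the group means, and attain it uniformly in the strength of the marker. Third, when $c<r$ and the density is positive and continuous near $c$, we find the exact local minimax length of an honest confidence interval (CI) for $J$. The last result rests on a sharp resolution limit. On the scale $\sqrt{r-x}$, the data determine the Fourier components of the hidden distribution up to frequency $2(B\log n/\pi)^{1/2}$, where $B$ is the range of $T$, and higher components can be masked.

Several of the tools are borrowed. Efficient estimation of analytic functions by sinc-type kernels is classical (Golubev and Levit, 1996), as are Gaussian damping of such kernels (Schmeisser and Stenger, 2007) and logarithmic rates for Laplace inversion (Chauveau et al., 1994). Brown and Grabovsky (2024) found the sharp exponent for extrapolating a completely monotone function along the real line, and \eqref{threelines} below is a bound of that kind. The one-sided approximations are those of Beurling, Vaaler (1985) and Littmann (2006). Optimizing a functional over a confidence set is the method of strict bounds (Stark, 1992).

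Section 2 presents the identification result, the estimators and the CIs. Section 3 discusses their scope. The conditions and all proofs are in the Appendix.

\section{MAIN RESULTS}

\subsection{Identification of $J$ and $c$ under the DRM}

Write $W=(D,Z^\top)^\top$ and $\theta=(\beta,\gamma^\top)^\top$. The data come from $n$ independent copies of $(W,X)$, with $X$ recorded only if $X\ge r$. Let $\zeta(t)=P(X\ge r\mid T=t)$.

\begin{theorem}\label{thm1}
Suppose that \eqref{drm} holds, $\var(W)$ is nonsingular, and $F$ restricted to $[r,\infty)$ has at least two support points.

\noindent(a) Suppose there is no covariate, and put $\zeta_k=\zeta(t_k)$. If $\beta>0$ and $c<r$, the values of $J$ compatible with the law of the data form the interval
\[
\big[\,\zeta_1-\zeta_0,\ \ 1-\zeta_0-(1-\zeta_1)e^{-\beta(r-c)}\big).
\]
Moreover, no estimator of $c$ is consistent uniformly over $\beta\in(0,1]$ and baselines on $[r-2,r+1]$.

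\noindent(b) If the support of $T$ contains an open interval, the law of the data determines $\theta$ and, up to scale, all of $F$. On that interval,
\begin{equation}\label{mean}
E(X\mid T=t)=E(X\mid X\ge r,\,T=t)-\frac{d}{dt}\log\zeta(t).
\end{equation}
\end{theorem}

\subsection{Point Estimation}

From now on the support of $T$ is an interval $[a,b]$, and $B=b-a$. We shift $X$ so that $r=0$ and scale $F$ so that $Ee^{-\psi(T)}=1$. Let $\nu$ be the restriction of $F$ to $(-\infty,0)$, and put
\[
M(t)=\int_{[0,\infty)}e^{tx}\,dF(x),\qquad H(t)=\int e^{tx}\,d\nu(x).
\]
Then $\psi=\log(M+H)$ and $H=M(1-\zeta)/\zeta$. Set $L=\log n$ and $\epsilon=L^{-1/10}$. The estimator is built in three steps.

\smallskip\noindent{\it Step 1.} Use the first $n_*=\lfloor\epsilon^2n\rfloor$ subjects as a pilot sample. Let $\hat\theta$ maximize the pairwise log-likelihood of Liang and Qin (2000) and Chan (2013),
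\[
-\sum_{i<j}\log\big[1+\exp\{-\theta^\top(W_i-W_j)(X_i-X_j)\}\big],
\]
summed over detected pilot subjects. Define $\hat T_i,\hat t_0,\hat t_1$ by substituting $\hat\theta$. Let $\hat F_+$ put mass $e^{-\hat T_iX_i}/n_*$ at each detected pilot value, and let $\hat M(t)=\int e^{tx}d\hat F_+$. Put $\hat a=\min_{i\le n_*}\hat T_i+\epsilon$ and $\hat b=\max_{i\le n_*}\hat T_i-\epsilon$.

\smallskip\noindent{\it Step 2.} Divide $[\hat a,\hat b]$ into $\lceil\epsilon^2\sqrt n\rceil$ bins of equal width $h$. Suppose that $N_I$ of the remaining subjects have $\hat T_i$ in the bin $I$, and that $N_I^+$ of them are detected. With $t_I$ the midpoint of $I$, set
\[
\tilde H(t)=\tilde H_I=\hat M(t_I)\,\frac{N_I-N_I^+}{N_I^++1},\qquad t\in I.
\]

\noindent{\it Step 3.} Whatever $\nu$ may be, $H$ is bounded and analytic in the half-plane $\re t>a$. The map
\[
\tau(u)=\hat a+(\hat b-\hat a)/\cosh u
\]
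sends the real line onto $(\hat a,\hat b]$ and the strip $|\im u|<\pi/2$ onto the half-plane $\re t>\hat a$. We therefore smooth in $u$. Let $\varphi$ be the inverse of $\tau$ on $[0,\infty)$, and define
\begin{gather*}
K(u)=\frac{\sin\Omega u}{\pi u}\,e^{-\Lambda u^2},\qquad \Lambda=\sqrt L,\qquad\Omega=L/\pi+2\Lambda,\\
\hat H(t)=\int_{-\infty}^{\infty}K\{\varphi(t)-u\}\,\tilde H\{\tau(u)\}\,du .
\end{gather*}
Finally, put $\hat\psi=\log(\hat M+\hat H)$ and
\[
\hat c=\{\hat\psi(\hat t_1)-\hat\psi(\hat t_0)\}/\hat\beta,
\]
read as $\hat\psi'(\hat t_0)$ if $\hat\beta=0$. All these quantities are well defined with probability tending to one, and may be set arbitrarily otherwise.

\subsection{Asymptotic Properties}

Let $\cP(C_0)$ be the class of laws that satisfy \eqref{drm} and Conditions C1--C4 of the Appendix with a constant $C_0$. Let $w$ be the density of $T$, and define
\[
V(t)=\frac{1-\zeta(t)}{\zeta(t)w(t)},\qquad
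\lambda(t)=\frac{B\log n}{\pi(t-a)\sqrt{B^2-(t-a)^2}} .
\]
With $\sinc x=(\sin x)/x$, put
\begin{equation}\label{sigma}
\sigma_n^2=\frac{V(t_0)\lambda(t_0)+V(t_1)\lambda(t_1)}{\pi n}\cdot\frac{1-\sinc\{\beta\lambda(t_0)\}}{\beta^2},
\end{equation}
extended by continuity to $\beta=0$.

For a signed measure $\rho$, let $\|\rho\|_a=\int e^{ax}d|\rho|$. The neighbourhood $\cU_n(P)$ of a law $P$ consists of the laws obtained by adding to $\nu$ a nonnegative measure $\rho$ on $(-\infty,0)$ with $\|\rho\|_a\le(\log n)^{-2}$, and renormalizing.

\begin{theorem}\label{thm2}
Let $P_n$ be any sequence in $\cP(C_0)$, and compute $\sigma_n$ under $P_n$.

\noindent(a) Under $P_n$, $(\hat c-c)/\sigma_n\to{\rm N}(0,1)$ in distribution.

\noindent(b) For every estimator $\tilde c$ and every $x>0$,
\[
\liminf_{n\to\infty}\ \sup_{P\in\cU_n(P_n)}P\{|\tilde c-c(P)|>x\sigma_n\}\ \ge\ P\{|{\rm N}(0,1)|>x\}.
\]
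For $k=0,1$, both parts also hold for the mean $E(X\mid T=t_k)$, with estimator $\hat\psi'(\hat t_k)$ and $\sigma_n^2=V(t_k)\lambda(t_k)^3/(3\pi n)$.
\end{theorem}

Three features of Theorem \ref{thm2} deserve comment. First, it makes no assumption on the position of $c$ relative to $r$. Second,
\[
\sigma_n\asymp(\log n/n)^{1/2}\min(\log n,\,1/\beta).
\]
A vanishing signal therefore costs at most a factor $\log n$, whereas without a covariate it destroys consistency. Third, means are estimable at nearly the root-$n$ rate, although a fixed fraction of the values is never measured and may lie arbitrarily far below the limit.

\subsection{Confidence Intervals on $J$ and $c$}

A CI is {\it honest} at level $1-\alpha$ over a class if the lower limit of its smallest coverage probability over the class is at least $1-\alpha$.

Obtain $\hat\sigma_n$ from \eqref{sigma} by substituting $\hat\theta,\hat a,\hat b$ and estimating $\zeta(t_k)$ and $w(t_k)$ by $N_I^+/N_I$ and $N_I/(nh)$, where $I$ is the bin containing $\hat t_k$. We show in Section A.4 that $\hat\sigma_n/\sigma_n\to1$ in probability, uniformly. Hence
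\[
\cI_c=[\hat c-z_{1-\alpha/2}\hat\sigma_n,\ \hat c+z_{1-\alpha/2}\hat\sigma_n]
\]
is honest over $\cP(C_0)$, where $z_{1-\alpha/2}$ is the standard normal quantile.

For the Youden index, write
\[
J=\int j\,dF,\qquad j(x)=\big\{e^{t_0x-\psi(t_0)}-e^{t_1x-\psi(t_1)}\big\}_+ ,
\]
and obtain $\hat j$ by substituting $\hat t_k$ and $\hat\psi(\hat t_k)$. Put $\tilde a=\hat a+\epsilon$, $\tilde b=\hat b-\epsilon$ and $e_n=L^3/\sqrt n$. Let $\cN$ be the set of nonnegative measures $\nu'$ on $(-\infty,0)$ such that
\[
\Big|\int e^{tx}d\nu'-\hat H(t)\Big|\le e_n\quad\mbox{for all }t\in[\tilde a,\tilde b].
\]
The endpoints of our CI are the values of two linear programs:
\[
\cI_J=\int\hat j\,d\hat F_++\Big[\inf_{\nu'\in\cN}\int\hat j\,d\nu'-e_n,\ \ \sup_{\nu'\in\cN}\int\hat j\,d\nu'+e_n\Big].
\]
We take $\cI_J=[0,1]$ if $\cN$ is empty. The midpoint of $\cI_J$ serves as a point estimator of $J$.

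\begin{theorem}\label{thm3}
(a) $P(J\in\cI_J)\to1$ uniformly over $\cP(C_0)$, for every $C_0$.

\noindent(b) Uniformly over $\cP(C_0)$, the length $|\cI_J|$ is $O_p\{(\log n)^{-1/2}\}$. It is $O_p(n^{-1/2}\log^3n)$ if $c\ge r$.

\smallskip\noindent
Now fix $P\in\cP(C_0)$ with $\beta>0$ and $c<r$, such that $F_{t_0}$ has a positive continuous density $f$ near $c$. Put
\begin{equation}\label{length}
\mathcal L_n=\frac{\pi^3\,\beta\,f(c)\,(r-c)}{2B\log n},
\end{equation}
and let $\eta\in(0,1)$.

\noindent(c) $|\cI_J|\le(1+\eta)\mathcal L_n$ with probability tending to one, uniformly over $\cU_n(P)$.

\noindent(d) There are laws $P_n\in\cU_n(P)$ such that every CI $\cI$ for $J$ that is honest at level $1-\alpha$ over $\cP(2C_0)$ satisfies
\[
\liminf_{n\to\infty}P_n\{|\cI|\ge(1-\eta)\mathcal L_n\}\ge1-2\alpha .
\]
\end{theorem}

The density $f$ is used neither to construct $\cI_J$ nor to prove its coverage. The optimal length \eqref{length} is the same for all $\alpha<1/2$. It is proportional to the depth of the cutoff point below the limit, and inversely proportional to the range of the index. To first order, doubling that range is worth as much as squaring the sample size.

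\section{CONCLUDING REMARKS}

Under a DRM, the odds of a nondetect give the Laplace transform of the hidden part of the distribution. Two samples supply two values of this transform, and a continuous covariate supplies it on an interval. Cutoff points and means depend on the transform itself and can then be estimated at nearly the root-$n$ rate. The Youden index with $c<r$ requires an inversion, whose exact cost is \eqref{length}.

The efficiency theory is restricted to a scalar basis function and to an index supported on one interval. If the disease effect is so large that the index ranges of the two groups are separated, Theorem \ref{thm1} still applies, but Theorems \ref{thm2} and \ref{thm3} do not. The lower bounds are local minimax statements and do not exclude superefficiency at individual laws. The approximations improve with $\log n$, and we have not assessed them in finite samples. Finally, \eqref{drm} is assumed to hold below the limit. This assumption has a testable consequence, since $M(1-\zeta)/\zeta$ must be a Laplace transform, but the data cannot verify it.

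\section*{Appendix: Regularity Conditions and Proofs}

\subsection*{A.1 \ Regularity conditions}

\noindent{\bf C1}. $\|W\|$, $\|\theta\|$ and $\|z\|$ are at most $C_0$, and the eigenvalues of $\var(W)$ are at least $1/C_0$.

\noindent{\bf C2}. The support of $T$ is an interval $[a,b]$, on which $T$ has a density with $1/C_0\le w\le C_0$. The $1/C_0$-neighbourhoods of $t_0$ and $t_1$ lie in $[a,b]$, and $w$ is $C_0$-Lipschitz on each of them.

\noindent{\bf C3}. $1/C_0\le\zeta(t)\le1-1/C_0$ for $t\in[a,b]$.

\noindent{\bf C4}. $\var(X\mid X\ge r,T=t)\ge1/C_0$ for $t\in[a,b]$, and
\[
E\{e^{(2B+1/C_0)(X-r)}\mid X\ge r,\,T=a\}\le C_0 .
\]

The hidden part $\nu$ enters these conditions only through the detection probability in C3. As an example, they hold for some $C_0$ if $F$ is normal, $D$ is nondegenerate, $Z$ is uniform on $[0,1]$ and independent of $D$, $0<z<1$, $\beta<\gamma$, and $\beta\notin\{\gamma z,\gamma(1-z)\}$.

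\subsection*{A.2 \ Some preparations}

We take $r=0$. Unless a law is fixed, all bounds are uniform over $\cP(C_0)$. The sign $\lesssim$ hides constants that depend on $C_0$ and on fixed auxiliary numbers. A quantity is {\it polynomially small} if it is $O(n^{-\iota})$ for some $\iota>0$.

By C4, $M(b)\le C_0M(a)$. Since $e^\psi=M/\zeta$ and $Ee^{-\psi(T)}=1$, the functions $M$, $H$ and $e^\psi$ are bounded above and away from zero on $[a,b]$. Also $|H(t)|\le H(a)$ for $\re t>a$, so $|H'(t)|\lesssim1/(t-a)$. The derivatives $\psi'$ and $\psi''$ are bounded on $[a+1/(2C_0),b]$. Put $\delta_n=1/(\epsilon\sqrt n)$.

\begin{lemma}\label{pilot}
The errors $\hat\theta-\theta$ and $\sup_{[a,b]}(|\hat M-M|+|\hat M'-M'|)$ are $O_p(\delta_n)$. So is $\int g\,d\hat F_+-\int_{[0,\infty)}g\,dF$ for any nonrandom $g$ with $|g(x)|\lesssim e^{bx}$ on $[0,\infty)$.
\end{lemma}

\begin{proof}
Let $U=(W_1-W_2)(X_1-X_2)$. Condition on $W_1,W_2$, on detection of both values, and on the unordered pair $\{X_1,X_2\}$. If the two values differ, their observed assignment has probability $1/(1+e^{-\theta^\top U})$. Hence the gradient at $\theta$ of the averaged criterion is a centred U-statistic, and is $O_p(\delta_n)$.

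Given $W_1,W_2$ and detection, C4 bounds the second moment of $X_1-X_2$ from below and its fourth moment from above. So $|X_1-X_2|$ lies in a fixed compact subset of $(0,\infty)$ with probability bounded away from zero. By C1 and C3, the eigenvalues of the expected negative Hessian are then bounded away from zero. The Hessian differs from its mean by $o_p(1)$, and the third derivatives are dominated by a U-statistic with bounded mean. Concavity gives $\hat\theta-\theta=O_p(\delta_n)$.

By the mean value theorem and C4, replacing $\hat T_i$ by $T_i$ changes the other statistics by $O_p(\delta_n)$. After this replacement they are sample means, and
\[
E\{I(X\ge0)g(X)e^{-TX}\}=Ee^{-\psi(T)}\int_{[0,\infty)}g\,dF=\int_{[0,\infty)}g\,dF .
\]
The second moments are bounded by C4, also for $g(x)=x^ke^{tx}$ with $k\le2$ and $t\le b$. The uniform statement follows from the inequality
\begin{equation}\label{sobolev}
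\sup R^2\lesssim\int(R^2+R'^2)
\end{equation}
for a smooth function $R$ on an interval whose length is bounded away from zero.
\end{proof}

\begin{lemma}\label{kernel}
(a) If $g$ is analytic with $|g|\lesssim1$ on $|\im u|<\pi/2$, then $K*g-g$ and its derivative are $o(n^{-1/2})$, uniformly on the real line.

\noindent(b) For real $u$, $|K(u)|+|K'(u)|/\Omega\lesssim\min(\Omega,1/|u|)\,e^{-\Lambda u^2/2}$.

\noindent(c) We have $\int K^2\sim K(0)=\Omega/\pi$. Uniformly for bounded $d\ne0$,
\[
\int\{K(u+d)-K(u)\}^2du\ \sim\ 2\{K(0)-K(d)\}\ \sim\ \frac{2\Omega}{\pi}(1-\sinc\Omega d).
\]
\end{lemma}

\begin{proof}
For (a), split $\sin\Omega u$ in $\int K(u)g(x-u)du$ into two exponentials, and move their contours to $\im u=\pm y$, where $y=\pi/2-1/\Omega$. The pole at zero contributes $g(x)$. The remaining integrals are $O(e^{-\Omega y+\Lambda y^2})=O(n^{-1/2}e^{-\Lambda/2})$. The same argument applies to $g'$, which is $O(\Omega)$ on $|\im u|\le y$ by Cauchy's estimate.

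Part (b) follows by differentiation. For (c), the Fourier transform of $K$ is the indicator of $[-\Omega,\Omega]$ convolved with the ${\rm N}(0,2\Lambda)$ density, and $\Lambda=o(\Omega)$. The two integrals follow from Parseval's identity, because $1-\sinc\Omega d\asymp\min(1,\Omega^2d^2)$ and $1-\cos\xi d\lesssim\min(1,\Omega^2d^2)(1+\xi^2/\Omega^2)$. Finally, $|\sinc\Omega d|\,\Lambda d^2=o\{\min(1,\Omega^2d^2)\}$, which gives the claim for $K(0)-K(d)$.
\end{proof}

\begin{lemma}\label{bins}
Condition on the pilot sample and on all the $W_i$. On an event whose probability tends to one, the $\tilde H_I$ are independent and have the following properties.

\noindent(a) $E\tilde H(t)-H(t)=O(\epsilon^{-3}n^{-1/2})$ uniformly in $t$. Also $\var(\tilde H_I)\asymp1/(nh)$, and the fourth central moments are $O\{(nh)^{-2}\}$. For bins at distance $o(1)$ from $t_k$,
\[
\var(\tilde H_I)\sim e^{2\psi(t_k)}V(t_k)/(nh).
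\]
(b) If $|k(u)|\le Ae^{-|u|}$, then $\int k(u)\tilde H\{\tau(u)\}du$ has variance $O(A^2L/n)$.

\noindent Consequently, $\sup_{[\tilde a,\tilde b]}|\hat H-H|=o_p(e_n)$.
\end{lemma}

\begin{proof}
Since $\delta_n=o(h)$, we may assume that the errors in Lemma \ref{pilot} are $o(h)$, and that $\hat a-a$ and $b-\hat b$ lie in $[\epsilon/2,2\epsilon]$. By C2 and Chernoff's bound, we may also assume that $N_I\asymp nh$ for all bins, and that $N_I\sim nhw(t_k)$ for bins at distance $o(1)$ from $t_k$.

Within a bin, the detection probabilities equal $\zeta(t_I)+O(h/\epsilon)$. The ratio $N_I^+/N_I$ exceeds $1/(2C_0)$ except with exponentially small probability. Expanding $(1-x)/x$ about the mean of this ratio gives (a), with bias $O\{h/\epsilon+1/(nh)\}$. The leading variance is $M^2(1-\zeta)/(\zeta^3N_I)$, and $M/\zeta=e^\psi$.

For (b), note that $e^{-\varphi(t)}|\varphi'(t)|\lesssim(\hat b-t)^{-1/2}$. The $i$th bin from the right therefore has a coefficient of order at most $A(h/i)^{1/2}$. Summing the squares gives the bound.

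For $t\in[\tilde a,\tilde b]$, both $e^{\varphi(t)}$ and $|\varphi'(t)|$ are $O(1/\epsilon)$. By (b), the variances of $\hat H(t)$ and $\hat H'(t)$ are $O(L^5\epsilon^{-4}/n)=o(e_n^2)$. Inequality \eqref{sobolev} now controls the random part of $\hat H-H$. Its bias is $O(\epsilon^{-3}n^{-1/2}\log L)$, by (a) and by Lemma \ref{kernel} applied to $g=H\circ\tau$.
\end{proof}

The next lemma produces perturbations of $\nu$. For $\kappa>0$ and $t\in[a,b]$, define $\varphi_\kappa(t)\ge0$ by
\[
t-a+\kappa=(B+\kappa)/\cosh\varphi_\kappa(t).
\]

\begin{lemma}\label{invert}
Fix $\kappa>0$ and $0<\vartheta<\pi/2$. Let $g$ be even, entire and real on the real line, with $|g|\le A$ on $|\im u|\le\pi/2+\vartheta$. Then there is a signed measure $\rho$ on $(-\infty,0]$ with $\|\rho\|_a\lesssim A$ and $\int e^{tx}d\rho=g\{\varphi_\kappa(t)\}$ for $t\in[a,b]$.
\end{lemma}

\begin{proof}
Since $g$ is even, it is an analytic function of $\cosh u$ in the strip. Write $g(u)=G(s)$ with $s=(B+\kappa)/\cosh u$. Then $G$ is analytic and bounded by $A$ in the exterior, including infinity, of the loop
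\[
\Gamma=\{0\}\cup\big\{(B+\kappa)/\cosh(\xi+i\pi/2+i\vartheta):\xi\in\mathbb R\big\}.
\]
This loop has finite length and lies in $\re s\le0$. By Cauchy's formula,
\[
G(s)=G(\infty)+\frac1{2\pi i}\oint_\Gamma\frac{G(s')}{s-s'}\,ds' .
\]
For $s=t-a+\kappa$ we have $1/(s-s')=\int_{-\infty}^0e^{tx}e^{(\kappa-a-s')x}dx$, and the measure $e^{(\kappa-a-s')x}dx$ has norm $\|\cdot\|_a$ at most $1/\kappa$. The constant $G(\infty)$ corresponds to an atom at zero. Taking real parts completes the proof.
\end{proof}

Whenever a perturbation below has an atom at zero, we move the atom to $-1/n$ so that it is hidden. This changes the transform and its derivative by $O(1/n)$, which is always negligible.

We can now establish the resolution limit. Put $\omega_n=2(BL/\pi)^{1/2}$.

\begin{lemma}\label{resolution}
Fix $\eta\in(0,1)$.

\noindent(a) Let $[\tilde a,\tilde b]\subset[a,b]$ have length $\tilde B=B-o(1)$. Let $\nu'$ be a nonnegative measure on $(-\infty,0)$ with $|\int e^{tx}d(\nu'-\nu)|\le2e_n$ on $[\tilde a,\tilde b]$. Then
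\[
\int\cos(\omega\sqrt{-x})\,e^{t_0x}\,d(\nu'-\nu)(x)
\]
is polynomially small, uniformly in $\nu'$ and in $|\omega|\le(1-\eta)\omega_n$.

\noindent(b) Let $p$ be a signed measure on $\mathbb R$ of total variation $O(1)$, whose Fourier transform vanishes for $|\omega|<(1+\eta)\omega_n$. Put $\kappa=\eta B$. Let $\bar p$ be the image of $p$ under $v\mapsto x=-v^2$, multiplied by $e^{(\kappa-a)x}$. Then there is a signed measure $\rho$ on $(-\infty,0]$, with $\|\rho\|_a$ polynomially small, such that
\[
\sup_{t\in[a,b]}\Big|\int e^{tx}d(\bar p-\rho)\Big|=o(n^{-1/2}).
\]
\end{lemma}

\begin{proof}
(a) The function $G(s)=\int e^{(\tilde a+s)x}d(\nu'-\nu)$ is analytic and $O(1)$ for $\re s>0$, because $\nu'$ is nonnegative and its transform at $\tilde a$ is bounded. Write $\tilde B/s=\cosh\{\xi+i(\pi/2-\vartheta)\}$ with $0<\vartheta\le\pi/2$. The three-lines theorem, applied to $G(\tilde B/\cosh u)$, gives $|G(s)|\lesssim e_n^{2\vartheta/\pi}$. Now $\re(\tilde B/s)=\cosh\xi\sin\vartheta$ and $\cosh^2\xi\le1+\tilde B^2/|s|^2$. Therefore
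\begin{equation}\label{threelines}
|G(s)|\lesssim\exp\Big[-\{1-o(1)\}\frac{BL}{\pi}\,\frac{\re(1/s)}{(1+B^2/|s|^2)^{1/2}}\Big].
\end{equation}
Let
\[
\Psi(y)=\sum_{k\ge0}\frac{k!\,(4y)^k}{(2k)!}=1+2y\int_0^1e^{y(1-u^2)}du,
\]
so that $|\Psi(y)|\le1+2|y|\max(1,e^{\re y})$. Put $s_0=t_0-\tilde a$. Computing the residue term by term shows that the integral in (a) equals
\[
\frac1{2\pi i}\oint G(s)\,\Psi\Big\{\frac{\omega^2}{4(s-s_0)}\Big\}\frac{ds}{s-s_0}.
\]
Take as contour the boundary of $\{\re s\ge s_0/2,\ |s|\le R\}$, with $R$ a large constant. On this contour $\re(1/s)\ge s_0/(2R^2)$.

On the vertical side, $\re\{1/(s-s_0)\}<0$. There $\Psi=O(L)$ and $G$ is polynomially small. On the arc,
\[
\re\frac{\omega^2}{4(s-s_0)}\le(1-\eta)^2\,\frac{BL}{\pi}\,\frac{R^2}{(R-s_0)^2}\,\re(1/s).
\]
For large $R$, comparison with \eqref{threelines} shows that the integrand is polynomially small on the arc as well.

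(b) Define $g(u)=\int e^{-sv^2}dp(v)$ with $s=(B+\kappa)/\cosh u$. This function is even, analytic and bounded on $|\im u|<\pi/2$, and $g\{\varphi_\kappa(t)\}=\int e^{tx}d\bar p$. With $\hat p$ the Fourier transform of $p$,
\[
g(u)=(4\pi s)^{-1/2}\int_{|\omega|\ge(1+\eta)\omega_n}e^{-\omega^2/(4s)}\hat p(\omega)\,d\omega .
\]
Fix a small $\vartheta>0$. On the line $\im u=\pi/2-\vartheta$ we have $\re(1/s)\ge\sin\vartheta/(B+\kappa)$ and $|1/s|\le\re(1/s)/\sin\vartheta$. Hence, on this line,
\[
|g(u)|\lesssim\exp\{-(1+\eta)(L/\pi)\sin\vartheta\}.
\]
The function $K*g$ is even and entire. To bound it on $\im u=\pi/2+\vartheta^2$, move the contour of the convolution to the line just considered. This gives
\[
|K*g|\le\exp\Big[\frac L\pi\{\vartheta+\vartheta^2-(1+\eta)\sin\vartheta\}+o(L)\Big],
\]
which is polynomially small if $\vartheta$ is small enough. For each $n$, $K*g$ is bounded on horizontal strips. By evenness and the three-lines theorem, the bound thus holds throughout $|\im u|\le\pi/2+\vartheta^2$. Let $\rho$ be the measure that Lemma \ref{invert} assigns to $K*g$. The conclusion follows from Lemma \ref{kernel}(a).
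\end{proof}

The last lemma is known (Vaaler, 1985; Littmann, 2006). We include its short proof.

\begin{lemma}\label{onesided}
There are entire functions $A_\pm$ of exponential type $2\pi$ such that $E_+(x)=A_+(x)-|x|$ and $E_-(x)=|x|-A_-(x)$ are nonnegative and $O\{1/(1+x^2)\}$ on the real line, with $\int E_+=1/12$ and $\int E_-=1/6$.
\end{lemma}

\begin{proof}
Take the even functions
\begin{align*}
A_-(x)&=\frac{\sin^2\pi x}{\pi^2}\Big\{2+x\sum_{k\in\mathbb Z}\frac{\sgn k}{(x-k)^2}\Big\},\\
A_+(x)&=\frac{\cos^2\pi x}{\pi^2}\Big\{2+x\sum_{k\in\mathbb Z+1/2}\frac{\sgn k}{(x-k)^2}\Big\}.
\end{align*}
For $x>0$, the identity $\sum_{k\in\mathbb Z}(x-k)^{-2}=\pi^2/\sin^2\pi x$ gives
\begin{align*}
E_-(x)&=\frac{2x\sin^2\pi x}{\pi^2}\Big\{\frac1{2x^2}+\sum_{k\ge1}\frac1{(x+k)^2}-\frac1x\Big\},\\
E_+(x)&=\frac{2x\cos^2\pi x}{\pi^2}\Big\{\frac1x-\sum_{k\ge0}\frac1{(x+k+1/2)^2}\Big\}.
\end{align*}
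The braces are the errors of the trapezoidal and midpoint rules for $\int_x^\infty u^{-2}du$. They are nonnegative by convexity, and are $O(x^{-3})$ as $x\to\infty$.

By the Paley--Wiener theorem, the Fourier transform of $E_\pm$ equals $\pm2/\omega^2$ for $|\omega|\ge2\pi$. Also $E_-$ vanishes on $\mathbb Z$, and $E_+$ on $\mathbb Z+1/2$. Poisson summation therefore gives $\int E_-=\sum_{k\ne0}1/(2\pi^2k^2)=1/6$ and $\int E_+=-\sum_{k\ne0}(-1)^k/(2\pi^2k^2)=1/12$.
\end{proof}

\subsection*{A.3 \ Proof of Theorem 1}

The pairwise probabilities in the proof of Lemma \ref{pilot} determine $\theta^\top(W_1-W_2)$ almost surely, and hence $\theta$. The detected values then determine $F$ on $[r,\infty)$ up to scale.

We begin with Part (b). The data determine the continuous function $\zeta$ on an interval, and so determine $H=M(1-\zeta)/\zeta$ there. A Laplace transform on an interval determines its measure. Differentiating $\log\zeta=\log M-\psi$ gives \eqref{mean}.

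For Part (a), the data determine the density ratio $R(x)=e^{\beta(x-c)}$. Below the limit, $R$ takes all values in $(0,R(r))$, and $R(r)>1$. The only constraints on the hidden part of $F_{t_0}$ are that it has mass $1-\zeta_0$ and that $R$ integrates to $1-\zeta_1$ against it. The Youden index is the integral of $(1-R)_+$ against the same measure, and
\[
1-R\le(1-R)_+<1-R/R(r).
\]
These inequalities give the two endpoints. A point mass attains the lower one. Two-point measures with $R$ near $0$ and near $R(r)$ approach the upper one, and mixtures give all values between.

For the last claim, take two baselines that spread mass $1/2$ uniformly on $[r,r+1]$ and put mass $1/2$ at $r-1$ and at $r-2$, respectively. Let $\beta=1/n$. The two laws of one observation have squared Hellinger distance $O(n^{-2})$, so the two samples are asymptotically indistinguishable. The cutoff points converge to the baseline means, which differ by $1/2$. \qed

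\subsection*{A.4 \ Proof of Theorem 2}

Write $\Delta g=\{g(t_1)-g(t_0)\}/(t_1-t_0)$, read as a derivative if the points coincide. Define $\hat\Delta$ in the same way with $\hat t_0,\hat t_1$. The proof uses $\beta$ and $\hat\beta$ only as the differences between these points, so the statement for the mean is the case of coinciding points. By passing to subsequences, we may assume that $\beta$ converges. Put $\mu=\min(L,1/\beta)$, so that $\sigma_n^2\asymp\mu^2L/n$ and $\delta_n=o(\sigma_n)$.

We first prove Part (a). Since $\psi''$ is bounded, $\hat\Delta\psi-c=O_p(\delta_n)$. We have $\hat\psi-\psi=\log(1+R)$, where $R=e^{-\psi}(\hat M-M+\hat H-H)$ is uniformly $o_p(1)$ on $[\tilde a,\tilde b]$. By the mean value theorem, $\hat\Delta\log(1+R)=\{1+o_p(1)\}\hat\Delta R$. Lemmas \ref{pilot} and \ref{kernel}(a) give
\[
\hat\Delta R=\int k(u)(\tilde H-H)\{\tau(u)\}\,du+o_p(\sigma_n),\qquad
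k(u)=\hat\Delta\big[e^{-\psi(t)}K\{\varphi(t)-u\}\big],
\]
where $\hat\Delta$ acts on $t$.

Condition as in Lemma \ref{bins}. By Lemma \ref{kernel}(b), $\int|k|\lesssim\mu\log L$. The mean of the last integral is therefore $O(\mu\epsilon^{-3}n^{-1/2}\log L)=o(\sigma_n)$.

Consider the $u$ at distance more than $L^{-1/8}$ from both $\varphi(\hat t_0)$ and $\varphi(\hat t_1)$. There $e^{|u|}|k(u)|$ is smaller than any negative power of $L$. By Lemma \ref{bins}(b), this region contributes $o(\sigma_n^2)$ to the variance. In the remaining region, a bin has length $\{1+o(1)\}h|\varphi'|$ in $u$, while $k$ and $k'$ are bounded by powers of $L$. Hence the variance is a Riemann sum, and it equals
\begin{equation}\label{riemann}
\frac{1+o(1)}n\int k(u)^2\,\big(e^{2\psi}V|\varphi'|\big)\{\tau(u)\}\,du+o(\sigma_n^2),
\end{equation}
with the integral taken over that region. Note that $\Omega|\varphi'(\hat t_k)|\sim\lambda(t_k)$.

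If $\lim\beta>0$, the two kernels in $k$ are separated. By Lemma \ref{kernel}(c), \eqref{riemann} is asymptotic to $\{V(t_0)\lambda(t_0)+V(t_1)\lambda(t_1)\}/(\pi n\beta^2)$, and hence to $\sigma_n^2$.

If $\beta\to0$, replace $e^{-\psi(t)}$ in $k$ by $e^{-\psi(\hat t_0)}$. The change has $L^2$ norm $O(\sqrt L)$, which is negligible because $\mu\to\infty$. Apply Lemma \ref{kernel}(c) with $d=\varphi(\hat t_1)-\varphi(\hat t_0)$. Since $\Omega|d|=\{1+o(1)\}\beta\lambda(t_0)+o(1)$, the expression \eqref{riemann} is asymptotic to
\[
\frac{2V(t_0)\lambda(t_0)}{\pi n}\cdot\frac{1-\sinc\{\beta\lambda(t_0)\}}{\beta^2}\sim\sigma_n^2 .
\]

In both cases, each bin contributes $o(\sigma_n^2)$ to the variance, uniformly. The fourth moment bound in Lemma \ref{bins} then verifies Lyapunov's condition, which proves (a). The estimators of $\zeta(t_k)$ and $w(t_k)$ are consistent by the proof of Lemma \ref{bins}, and $L(\hat\beta-\beta)=o_p(1)$. It follows that $\hat\sigma_n/\sigma_n\to1$ in probability.

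We next prove Part (b). Fix small $\eta,\kappa>0$. Let $K^\circ$ be the kernel $K$ with $\Omega^\circ=(1-\eta)L/\pi$ in place of $\Omega$. Parts (b) and (c) of Lemma \ref{kernel} remain valid for it. Let $\sigma^\circ$ be given by \eqref{sigma} with $\Omega^\circ|\varphi_\kappa'|$ in place of $\lambda$. Put $A=e^\psi V|\varphi_\kappa'|$ if $\lim\beta>0$, and freeze this function at its value at $t_0$ if $\beta\to0$. Define
\[
g(u)=\frac1{n\sigma^\circ}\,\Delta\Big(A(t)\big[K^\circ\{\varphi_\kappa(t)-u\}+K^\circ\{\varphi_\kappa(t)+u\}\big]\Big),
\]
and let $R(t)=e^{-\psi(t)}g\{\varphi_\kappa(t)\}$. The second kernel is negligible for $u\ge0$. Applying Lemma \ref{kernel} in the same two cases gives
\begin{equation}\label{lf}
\Delta R\sim\sigma^\circ,\qquad n\int_a^bR^2/V\to1,\qquad\sup_{[a,b]}|R|\lesssim(L/n)^{1/2}.
\end{equation}

On the strip $|\im u|\le\pi/2+\vartheta$ we have $|g|\le n^{-1/2}\exp\{\Omega^\circ(\pi/2+\vartheta)+o(L)\}$. This is polynomially small if $\vartheta$ is small. Let $\rho$ be the measure given by Lemma \ref{invert}, and consider the hidden parts
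\[
\nu_s=\nu+L|\rho|+s\rho,\qquad|s|\le L .
\]
For large $n$ they define laws in $\cU_n(P_n)$. Adding $L|\rho|$ changes $\psi$ on $[a,b]$, and $\psi'$ on $[t_0,t_1]$, by polynomially small amounts. Thus \eqref{lf} also holds when $\psi$ and $V$ are computed under $\nu_0$, with $g$ unchanged. We use these versions from here on.

The law of the data depends on $s$ only through the detection probability, which is $\zeta/(1+sR)$. The information for $s$ at zero is $n\int R^2/V\to1$. Since $R\to0$ uniformly, a second-order expansion of the Bernoulli log-likelihood shows that the family is locally asymptotically normal with unit information. For fixed $s$, the cutoff point changes by $\Delta\log(1+sR)=s\sigma^\circ\{1+o(1)\}$.

The local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) states that in such a family the limiting maximal risk for a bowl-shaped loss is at least the expected loss of a ${\rm N}(0,1)$ error. With an indicator loss, this gives (b) with $\sigma^\circ$ in place of $\sigma_n$. Finally, $\sigma^\circ/\sigma_n\to1$ as $\eta,\kappa\to0$, uniformly in $n$. \qed

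\subsection*{A.5 \ Proof of Theorem 3}

{\it Part (a).} By Lemmas \ref{pilot} and \ref{bins}, $\nu\in\cN$ with probability tending to one, and
\[
|\hat j(x)-j(x)|\le o_p(e_n)\max(e^{\tilde ax},e^{bx})\quad\mbox{for all }x .
\]
Hence $\int\hat j\,d\hat F_++\int\hat j\,d\nu=J+o_p(e_n)$, which proves (a). The same bound shows that
\begin{equation}\label{range}
|\cI_J|=\sup_{\nu'\in\cN}\int j\,d(\nu'-\nu)-\inf_{\nu'\in\cN}\int j\,d(\nu'-\nu)+O_p(e_n).
\end{equation}
With probability tending to one, every $\nu'\in\cN$ satisfies the hypothesis of Lemma \ref{resolution}(a). The arguments for (b) and (c) are deterministic on this event.

\smallskip\noindent{\it Part (b).} If $c\ge0$ or $\beta=0$, then on $x<0$ the function $j$ is a linear combination of $e^{t_0x}$ and $e^{t_1x}$ with bounded coefficients. So \eqref{range} is $O_p(e_n)$.

Otherwise put $v_0=\sqrt{-c}$, which is bounded. Transfer the measure $e^{t_0x-\psi(t_0)}d\nu$ to the real line through $x=-v^2$, dividing mass equally between $v$ and $-v$. Call the result $m$, and define $m'$ from $\nu'$ in the same way. Then
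\begin{equation}\label{kink}
\int j\,d(\nu'-\nu)=\int(1-q)\,d(m'-m),\qquad q(v)=\min\{1,e^{-\beta(v^2-v_0^2)}\}.
\end{equation}
Fix $\eta'\in(0,1)$ and put $\omega=(1-\eta')\omega_n$. By Lemma \ref{resolution}(a), the Fourier transform of $m'-m$ is polynomially small on $[-\omega,\omega]$. Consequently $\int g\,d(m'-m)$ is polynomially small if $g$ is constant, or if its Fourier transform is supported in $[-\omega,\omega]$ and has $L^1$ norm at most a power of $L$.

Let $S$ be a Schwartz function whose Fourier transform is supported in $[-1,1]$ and equals one near zero. Put $S_\omega(v)=\omega S(\omega v)$. The function $q$ is uniformly Lipschitz, so $|q-q*S_\omega|\lesssim1/\omega$. The $L^1$ norm of the Fourier transform of $q$ is at most a constant times $(\|q\|_2\|q'\|_2)^{1/2}$. This is bounded, because $\|q\|_2^2\lesssim\beta^{-1/2}$ and $\|q'\|_2^2\lesssim\beta^{1/2}$. Hence \eqref{kink} is $O(1/\omega)$, which proves (b).

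\smallskip\noindent{\it Part (c).} Under a law in $\cU_n(P)$, replacing $j$ by its version under $P$ changes \eqref{range} by $O(L^{-2})$. We therefore take $j$, $q$, $v_0$ and the weight $e^{t_0x-\psi(t_0)}$ from $P$. The true measure $m$ is within $O(L^{-2})$ in total variation of its version $m_P$ under $P$. Near $\pm v_0$, the measure $m_P$ has a continuous density, with value $v_0f(c)$ at those points.

Let $\chi$ be a Schwartz function with $0\le\chi\le\chi(0)=1$ and Fourier transform supported in $[-1,1]$. The slope of $q$ jumps by $-2\beta v_0$ at $\pm v_0$. Thus
\[
q(v)=-\beta v_0\sum_{v_*=\pm v_0}|v-v_*|\,\chi(v-v_*)+q_1(v).
\]
Here $q_1$ is integrable, $q_1'$ is Lipschitz, and $q_1'''$ is bounded off the points $\pm v_0$.

We first show that $q_1$ is negligible. The function $\omega^2|q_1-q_1*S_\omega|$ is bounded. It tends to zero uniformly outside any neighbourhood of $\pm v_0$, since all moments of $S$ of positive order vanish. By L\'evy's continuity theorem, any sequence of admissible measures $m'$ converges weakly to $m_P$, and so does $m$. As $m_P$ has no atom at $\pm v_0$, we obtain $\int q_1\,d(m'-m)=o(\omega^{-2})$, uniformly in $m'$.

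Now put $\ell=2\pi/(\omega-1)$. The functions $\ell A_\pm\{(v-v_*)/\ell\}\chi(v-v_*)$ bound $|v-v_*|\chi(v-v_*)$ from above and below. They have bounded $L^1$ norms, and their Fourier transforms are supported in $[-\omega,\omega]$. Since $m'\ge0$, it follows, up to polynomially small errors, that
\[
\pm\int|v-v_*|\chi(v-v_*)\,d(m'-m)\le\ell\int E_\pm\Big(\frac{v-v_*}\ell\Big)\chi(v-v_*)\,dm .
\]
By Lemma \ref{onesided}, the right side is $\ell^2v_0f(c)\int E_\pm+o(\ell^2)$. Each of the two kink integrals thus ranges over an interval of length at most $\ell^2v_0f(c)/4+o(\ell^2)$. By \eqref{range} and \eqref{kink},
\[
|\cI_J|\le\tfrac12\beta f(c)v_0^2\ell^2+o_p(1/L).
\]
Here $v_0^2=r-c$ and $\ell^2\sim\pi^3/\{(1-\eta')^2BL\}$. Taking $\eta'$ small proves (c).

\smallskip\noindent{\it Part (d).} The idea is to replace the density near $c$ by a comb of atoms in two different positions. Fix a small $\eta'>0$, and now put
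\[
\kappa=\eta'B,\qquad\omega=(1+2\eta')\omega_n,\qquad\ell=2\pi/\omega .
\]
The image of $e^{(a-\kappa)x}d\nu$ under $v=\sqrt{-x}$ has a continuous density near $v_0$. Its value at $v_0$ is $f_*=2v_0f(c)e^{(a-\kappa-t_0)c+\psi(t_0)}$. For $s\in\{0,1/2\}$, define the signed measure
\[
p_s(dv)=(1-\eta')f_*\,\chi\{\omega^{1/3}(v-v_0)\}\Big\{\ell\sum_{k\in\mathbb Z}\delta_{v_0+(k+s)\ell}(dv)-dv\Big\},
\]
where $\delta_v$ denotes a unit mass at $v$. By Poisson summation, its Fourier transform vanishes at frequencies of modulus less than $\omega-\omega^{1/3}$. Hence Lemma \ref{resolution}(b) applies and yields $\bar p_s$ and $\rho_s$.

On a small fixed neighbourhood of $c$, the negative part of $\bar p_s$ is dominated by $\nu$. Let $p_s^{\rm out}$ be the restriction of $\bar p_s$ to the complement of this neighbourhood. Since $\chi$ decreases rapidly, $\|p_s^{\rm out}\|_a=O(L^{-3})$. Define
\[
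\nu_n=\nu+\sum_{s\in\{0,1/2\}}\big(|p_s^{\rm out}|+|\rho_s|\big),\qquad\nu_{n,s}=\nu_n+\bar p_s-\rho_s .
\]
All three measures are nonnegative. Let $P_n$ and $P_{n,s}$ be the corresponding laws. For large $n$, $P_n\in\cU_n(P)$ and $P_{n,s}\in\cP(2C_0)$.

The three laws of one observation differ only through their detection probabilities, and these differ by $o(n^{-1/2})$ uniformly. By C3, their squared Hellinger distances are $o(1/n)$. The total variation distances between the laws of the whole sample therefore tend to zero. It follows that an honest CI contains both $J(P_{n,0})$ and $J(P_{n,1/2})$ with $P_n$-probability at least $1-2\alpha-o(1)$.

It remains to compare these two values. The function $\psi$ changes by $O(L^{-3})$ from $P$ to $P_{n,s}$, so
\[
J(P_{n,s})-J(P)=\int j\,d\bar p_s+O(L^{-3})=\ell\sum_{k\ge0}g\{v_0+(k+s)\ell\}-\int_{v_0}^\infty g+O(L^{-3}),
\]
where
\[
g(v)=(1-\eta')f_*\,\chi\{\omega^{1/3}(v-v_0)\}\,e^{(a-\kappa)v^2}j(-v^2).
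\]
This function is smooth on $[v_0,\infty)$. It satisfies $g(v_0)=0$, $g'(v_0)=4(1-\eta')\beta f(c)v_0^2$ and $|g''(v_0)|+\int_{v_0}^\infty|g'''|\lesssim\omega^{2/3}$. The Euler--Maclaurin formula gives
\[
J(P_{n,s})-J(P)=-\tfrac12\ell^2\big(s^2-s+\tfrac16\big)g'(v_0)+o(\ell^2).
\]
The two values thus differ by
\[
\tfrac18\ell^2g'(v_0)+o(\ell^2)=\frac{1-\eta'+o(1)}{(1+2\eta')^2}\,\mathcal L_n .
\]
Choosing $\eta'$ small in terms of $\eta$ proves (d). \qed

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=2pt}
\item Anderson, J. A. (1979). Multivariate logistic compounds. {\it Biometrika}, 66.
\item Brown, H. J. and Grabovsky, Y. (2024). On feasibility of extrapolation of completely monotone functions. {\it SIAM Journal on Mathematical Analysis}, 56.
\item Cai, S. and Chen, J. (2018). Empirical likelihood inference for multiple censored samples. {\it Canadian Journal of Statistics}, 46.
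\item Chan, K. C. G. (2013). Nuisance parameter elimination for proportional likelihood ratio models with nonignorable missingness and random truncation. {\it Biometrika}, 100.
\item Chang, Y., Liu, S., Tian, Q. and Li, P. (2026). Semiparametric receiver operating characteristic analysis in the presence of an imperfect reference standard via a Box-Cox density ratio model. arXiv:2609.09401.
\item Chauveau, D. E., van Rooij, A. C. M. and Ruymgaart, F. H. (1994). Regularized inversion of noisy Laplace transforms. {\it Advances in Applied Mathematics}, 15.
\item Ding, Y. and Nan, B. (2015). Estimating mean survival time: when is it possible? {\it Scandinavian Journal of Statistics}, 42.
\item Golubev, G. K. and Levit, B. Y. (1996). Asymptotically efficient estimation for analytic distributions. {\it Mathematical Methods of Statistics}, 5.
\item Hsieh, F. and Turnbull, B. W. (1996). Nonparametric methods for evaluating diagnostic tests. {\it Statistica Sinica}, 6.
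\item Lewbel, A. and Linton, O. (2002). Nonparametric censored and truncated regression. {\it Econometrica}, 70.
\item Liang, K.-Y. and Qin, J. (2000). Regression analysis under non-standard situations: a pairwise pseudolikelihood approach. {\it Journal of the Royal Statistical Society, Series B}, 62.
\item Littmann, F. (2006). Entire majorants via Euler--Maclaurin summation. {\it Transactions of the American Mathematical Society}, 358.
\item Liu, S., Tian, Q., Wang, C. and Li, P. (2026). Semiparametric joint inference for sensitivity and specificity at the Youden-optimal cut-off. arXiv:2602.23045.
\item Luo, X. and Tsai, W. Y. (2012). A proportional likelihood ratio model. {\it Biometrika}, 99.
\item Qin, J. and Zhang, B. (1997). A goodness-of-fit test for logistic regression models based on case-control data. {\it Biometrika}, 84.
\item Rathouz, P. J. and Gao, L. (2009). Generalized linear models with unspecified reference distribution. {\it Biostatistics}, 10.
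\item Ruopp, M. D., Perkins, N. J., Whitcomb, B. W. and Schisterman, E. F. (2008). Youden index and optimal cut-point estimated from observations affected by a lower limit of detection. {\it Biometrical Journal}, 50.
\item Schmeisser, G. and Stenger, F. (2007). Sinc approximation with a Gaussian multiplier. {\it Sampling Theory in Signal and Image Processing}, 6.
\item Sewak, A. and Hothorn, T. (2022). Transformation models for ROC analysis. arXiv:2208.03679.
\item Stark, P. B. (1992). Inference in infinite-dimensional inverse problems: discretization and duality. {\it Journal of Geophysical Research}, 97.
\item Vaaler, J. D. (1985). Some extremal functions in Fourier analysis. {\it Bulletin of the American Mathematical Society}, 12.
\item van der Vaart, A. W. and Wellner, J. A. (1996). {\it Weak Convergence and Empirical Processes}. Springer.
\item Youden, W. J. (1950). Index for rating diagnostic tests. {\it Cancer}, 3.
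\item Yuan, M., Li, P. and Wu, C. (2020). Semiparametric inference of the Youden index and the optimal cutoff point under density ratio models. arXiv:2005.04362.
\end{list}
}

\end{document}
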